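# On the approximability of the upgrading Maximal Covering Location Problem on planar networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The upgrading maximal covering location problem asks for $p$ facilities, and for edge length reductions of total cost at most $B$, that bring as much demand as possible within distance $R$ of a facility. We study it on planar networks, where it is strongly NP-hard.

For integer lengths, reduction bounds and radius, we give a deterministic algorithm that covers at least $1-\varepsilon$ times the optimal demand and exceeds none of $p$, $B$ and $R$. On $n$ nodes its running time is $2^{(\log(nR)/\varepsilon)^{O(1)}}$ times a polynomial in the input size, for arbitrary weights, costs and budget. It is therefore a quasi-polynomial time approximation scheme when $R$ is polynomially bounded. For arbitrary lengths the same guarantee holds with a slightly enlarged radius. The method also gives a quasi-polynomial scheme, again without overspending, for the budgeted directed Steiner tree problem on planar digraphs, with or without a hop limit.

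## 1 Introduction

In the Maximal Covering Location Problem (MCLP) of Church and ReVelle (1974), $p$ facilities are placed so that the demand within a radius $R$ of some facility is as large as possible. Baldomero-Naranjo et al. (2022) added a second decision: edges may be shortened, within given bounds and at a linear cost, subject to a budget $B$. This is the upgrading MCLP (Up-MCLP). It describes, for example, an authority that opens health centres and improves roads in one programme. In such a programme the response standard and the budget are fixed in advance, and the network is close to planar.

Baldomero-Naranjo, Kalcsics and Rodríguez-Chía (2024) asked which networks remain tractable once upgrades are allowed. They identified polynomial and NP-hard cases on stars and paths, and solved the single facility problem on trees with integer data in pseudo-polynomial time. On planar networks even the MCLP is strongly NP-hard, so the question there is how well the problem can be approximated. Three lines of work are close to it.

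- **Planar covering without upgrades.** Pilipczuk, van Leeuwen and Wiese (2020) gave a quasi-polynomial time approximation scheme (QPTAS) for covering by balls at minimum cost. They combine the sampling method of Adamaszek, Har-Peled and Wiese (2019) with the Voronoi separators of Marx and Pilipczuk (2022). Their balls come from a polynomial list, whereas one facility with upgrades has exponentially many possible service areas.
- **Planar network design at minimum cost.** Cohen-Addad (2022) gave a QPTAS for the undirected $k$-MST problem. Friggstad and Mousavi (2023) obtained a logarithmic ratio for directed Steiner tree by buying the path separators of Thorup (2004). Under a bound on the distance from the root, Hershkowitz and Huang (2025) obtained the ratio $O(\log^{1+\varepsilon}n)$ while exceeding that bound by a factor $1+\varepsilon$. For digraphs, see Chekuri and Jain (2026) and Hershkowitz et al. (2026).
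- **Network design under a fixed budget.** For the most profitable arborescence of cost at most $B$ in a general digraph, Ghuge and Nagarajan (2022) obtained the ratio $O(\log n/\log\log n)$ in quasi-polynomial time.

We know of no earlier approximation scheme for the Up-MCLP on planar networks, even for one facility. A scheme that overspends by a factor $1+\varepsilon$ would not directly provide one. If reaching a single large customer takes the whole budget, a slightly too expensive solution cannot be trimmed without losing that customer. One must then choose, among exponentially many cheapest routes, one that serves many other customers on the way.

We prove the following results.

- On planar networks with integer lengths, reduction bounds and radius, the Up-MCLP can be approximated within $1-\varepsilon$ in time quasi-polynomial in $nR$. The number of facilities, the budget and the radius are all respected exactly.
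- For arbitrary lengths, the same coverage is obtained with exact $p$ and $B$ and radius $(1+\xi)R$, in time quasi-polynomial in $n/\xi$.
- On planar digraphs, the budgeted directed Steiner tree problem has a QPTAS that respects the budget and any given hop limit.

Table 1 compares the first two results with the limits given by standard reductions.

| Network | Lengths, bounds, radius | Radius used | Result | Reference |
|---|---|---|---|---|
| Planar | Integer, $R\le n^{O(1)}$ | $R$ | QPTAS | Theorem 3 |
| Planar | Rational | $(1+\xi)R$ | QPTAS | Corollary 1 |
| Planar | Integer, in binary | $R$ | Ratio above $1/2$ NP-hard | Section 6 |
| General | Integer, $R=1$ | $R$ | Ratio above $1-1/e$ NP-hard | Feige (1998) |

*Table 1: Approximability of the Up-MCLP with exact $p$ and $B$.*

The algorithm divides the problem recursively along separators, and the main difficulty is to pay for them. We first give up a little demand wherever this saves the most money. The cheap parts of a separator can then be bought with the savings. The expensive parts of the solution turn out to be *rigid*: an equally cheap alternative to one of them avoids the others and arrives early wherever it meets the rest of the solution. Such a part can be exchanged for a path known to the algorithm at no extra cost. Parity conditions ensure that the exchange keeps the separator balanced. Spending only what exceeds the cost of cheapest connections is in the spirit of the minimum-excess paths of Blum et al. (2007).

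Section 2 states the problem and a layered form of it. Section 3 constructs the separators, and Section 4 splits a solution along them within the budget. Section 5 gives the algorithm. Section 6 treats related problems, and Section 7 concludes.

## 2 Definitions and Problem Description

Let $G=(V,E)$ be a simple planar graph with $n\ge3$ nodes. Node $v$ has weight $w_v\ge0$. Edge $e$ has length $\ell_e$ and may be shortened by $\delta_e\in[0,u_e]$, where $u_e<\ell_e$, at cost $c_e\delta_e$ with $c_e\ge0$. All data are rational. Writing $\operatorname{dist}_\delta$ for distance after the reductions, the Up-MCLP is

$$\max\Big\{\sum_{v:\ \operatorname{dist}_\delta(v,X_p)\le R}w_v\ \Big|\ X_p\subseteq V,\ |X_p|=p,\ \sum_{e\in E}c_e\delta_e\le B,\ 0\le\delta_e\le u_e\Big\}.$$

**Assumption A.** The numbers $\ell_e$, $u_e$ and $R\ge1$ are integers.

We write $[a:b]$ for the integers from $a$ to $b$.

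### 2.1 The layered problem

We solve a more general problem on a layered digraph, a standard device for distance constraints (Gouveia et al., 2011). Its vertices, called *states*, are the pairs $(v,t)\in V\times[0:R]$ and an origin $o$. We call $t$ the *time* of $(v,t)$ and give $o$ the time $-1$. There are three kinds of arcs:

- *opening arcs* $o\to(v,0)$, of cost $f_v$;
- *travel arcs* $(v,t)\to(v',t+\tau)$ for $vv'\in E$ and $\tau\ge1$, of cost $g_{vv'}(\tau)$;
- *waiting arcs* $(v,t)\to(v,t+1)$, of cost zero.

Costs are non-negative, and an infinite cost means that the arc is absent. Every arc increases time. A path that avoids $o$ projects to a walk in $G$, and shifting it in time does not change its cost.

A *plan* is a set $H$ of arcs. Waiting arcs may always be used. We write $c(H)$ for the cost of $H$ and $q(H)$ for its number of opening arcs. Each node has a non-negative, non-increasing profit function $w_v(t)$. It earns $w_v(t)$ for the least $t$ such that $(v,t)$ is reachable from $o$ in $H$, and nothing if there is no such $t$. The *layered problem* is to maximise the total profit subject to $c(H)\le B$ and $q(H)\le p$.

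**Lemma 1.** *Under Assumption A, the Up-MCLP is equivalent to the layered problem with $f_v=0$, $w_v(t)=w_v$ and, for $e=vv'$,*

$$g_{vv'}(\tau)=c_e\max\{0,\ell_e-\tau\}\ \text{ if }\tau\ge\ell_e-u_e,\qquad g_{vv'}(\tau)=\infty\ \text{ otherwise.}$$

**Proof.** Given a plan, let $\delta_e$ be the largest value of $\max\{0,\ell_e-\tau\}$ over its travel arcs along $e$, or zero if there are none. This costs at most $c(H)$, and every reached node is within distance $R$ of an opened node. Further facilities may be added arbitrarily.

Conversely, take a solution of the Up-MCLP and a shortest path forest from the facilities to the covered nodes, with distances $y_v$. Draw $\theta$ uniformly from $[0,1)$ and put $x_v=\lfloor y_v+\theta\rfloor\in[0:R]$. Facilities get time $0$. For a forest edge $e=vv'$ directed away from the facility, $x_{v'}-x_v$ is $\ell_e-\delta_e$ rounded up or down, and its mean is $\ell_e-\delta_e$. Hence it lies in $[\ell_e-u_e:\ell_e]$, and the arc $(v,x_v)\to(v',x_{v'})$ has expected cost $c_e\delta_e$. Some $\theta$ gives a plan of cost at most $B$. $\square$

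The second half of this proof recovers the integrality theorem of Baldomero-Naranjo et al. (2024).

### 2.2 Subproblems

A *subproblem* is a triple $I=(X,S,T)$. Here $X\subseteq V$ is the set of nodes whose profit counts, $S\ni o$ is a set of *source* states closed under waiting, and $T\not\ni o$ is a set of *required* states. A plan is *feasible* for $I$ if it makes every state of $T$ reachable from $S$. Its *value* is the profit earned by $X$, with reachability taken from $S$. The layered problem corresponds to $I_0=(V,\{o\},\emptyset)$.

A *split* of $I$ consists of an arc set $J$ and a partition $V=V_1\cup V_2$. Let $S'$ be the closure under waiting of $S$ and the heads of the arcs of $J$. Let $T'$ consist of $T$ and those tails of arcs of $J$ that are not in $S'$. The split defines the subproblems

$$I_i=\big(X\cap V_i,\ S',\ \{(v,t)\in T':v\in V_i\}\big),\qquad i=1,2.$$

**Lemma 2.** *If $H_i$ is feasible for $I_i$ for $i=1,2$, then $H=J\cup H_1\cup H_2$ is feasible for $I$, and its value is at least the sum of the values of $H_1$ and $H_2$.*

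**Proof.** It suffices to show that every state of $S'$ is reachable from $S$ in $H$. We use induction on time. A state of $S'\setminus S$ is the head of a waiting arc or an arc of $J$ whose tail is earlier and lies in $S'\cup T'$. If that tail is in $T'$, it is reachable in $H_1$ or $H_2$ from a state of $S'$ that is no later than itself. In both cases the induction hypothesis applies. $\square$

In the analysis, solutions are represented by forests. A *labelled forest* for $I$ is a node set $F$ with a state $\hat v=(v,x_v)$ for each $v\in F$, such that:

- each $v\in F$ is declared either *given*, in which case $\hat v\in S$, or *active*, in which case it has an arc $a_v$ into $\hat v$ from $o$ or from the state of another node of $F$, its *parent*;
- each $(v,t)\in T$ satisfies $v\in F$ and $x_v\le t$.

Times increase from parent to child, so $F$ is a rooted forest in $G$. The *top* of a subtree is its node nearest the root. Let $\kappa(v)$ be the cost of $a_v$, or zero if $v$ is given. Let $\omega(v)=w_v(x_v)$ for $v\in X$, and $\omega(v)=0$ otherwise. Both functions extend to node sets by summation. Let $q(F)$ be the number of opening arcs among the $a_v$.

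Every plan $H$ yields a labelled forest for $I_0$ with $\kappa(F)\le c(H)$, $q(F)\le q(H)$ and $\omega(F)$ at least the value of $H$. To see this, regard each travel arc as a directed edge of length $\tau$. Take a shortest path forest from the opened nodes up to distance $R$, and shift its arcs in time.

## 3 Separators in planar networks

Fix $\varepsilon\in(0,1)$ and put

$$L=\log_2(nR),\qquad d=\lfloor\log_{4/3}n\rfloor+1,\qquad K=\lceil CL^{11}/\varepsilon^2\rceil,\qquad m=10dK,$$

where $C$ is a sufficiently large absolute constant. In Sections 3 and 4, constants hidden by $O(\cdot)$ do not depend on $C$.

### 3.1 The paths available to the algorithm

Extend $G$ to a plane triangulation $G^+$ on the same nodes, and fix a spanning tree of $G^+$. The paths of this tree are called *connectors*. They are used for separation only and are never bought.

For each node $v$, fix an incident face and a dual path from the outer face to it. For a walk or edge set $\Gamma$, let $\chi_v(\Gamma)$ be the number of times, modulo 2, that $\Gamma$ uses edges crossed by this dual path.

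An edge set is *even* if all its degrees are even. If $\Gamma$ is even, the faces can be two-coloured so that colours differ exactly across $\Gamma$, and $\chi_v(\Gamma)$ is the colour of the face of $v$. Consequently:

**(P)** If $\Gamma$ is even, then $\chi_v(\Gamma)$ is constant on every connected set of nodes that avoids $\Gamma$.

Given node masses $\mu\ge0$, we call an even set $\Gamma$ *balanced* if, for each $i\in\{0,1\}$, the nodes $v$ not on $\Gamma$ with $\chi_v(\Gamma)=i$ have mass at most $\frac34\mu(V)$.

Fix one cheapest path between any two states that are joined by a path. The *primary paths* are the subpaths of these paths, their time shifts, and the single arcs. A path may consist of one state. There are $2^{O(L)}$ primary paths.

The *basic paths* are the primary paths together with the following ones. For any two states other than $o$, any set $A$ of at most $m$ nodes, and any prescribed values of $\chi_a$ for $a\in A$, we include one cheapest path with these ends whose projection has these values, if one exists. It is found by a shortest path computation on the product of the layered digraph with $\{0,1\}^A$, as in the homology covers of Erickson and Nayyeri (2011). There are $2^{O(mL)}$ basic paths.

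### 3.2 Walks that can be served early

A bought separator can take over the routes that cross it only if it reaches the crossing points no later than they do. The next lemma achieves this against all cheap routes at once.

Fix $b\ge0$ and a set $S_0$ of states other than $o$. A *feeder* from $S_0$ is a sequence of primary paths, each of cost at most $b$ and each starting in $S_0$ or at the end of an earlier one. It *serves $v$ by time $t$* if it contains a state $(v,t')$ with $t'\le t$. Let $\gamma(v)$ be the least $t$ such that some path of cost at most $b$ leads from $S_0$ to $(v,t)$, and $\gamma(v)=\infty$ if there is none.

**Lemma 3.** *If $\gamma(v)<\infty$, there are a feeder $\Phi$ with $O(L)$ paths and a walk $Z$ from $v$ to the node of a state of $S_0$, such that $Z$ is made of $O(L)$ projections of primary paths and $\Phi$ serves every node $z$ of $Z$ by time $\gamma(z)$.*

**Proof.** For $\gamma(z)<\infty$, let $P_z$ be one of the fixed cheapest paths from $S_0$ to $(z,\gamma(z))$ that has cost at most $b$. All its nodes have finite $\gamma$. Call $t-\gamma(z)$ the *delay* of the state $(z,t)$.

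We maintain a path $Q$ from $S_0$, a walk $Z$ from $v$ to the last node of $Q$, a feeder $\Phi$ and a number $\Lambda$, with two properties:

- $\Phi$ serves every node $z$ of $Z$ by time $\gamma(z)$;
- every state of $Q$ but the last has delay at most $\Lambda$.

Initially $Q=P_v$, $Z=(v)$, $\Phi=(P_v)$ and $\Lambda=R$.

One round halves $\Lambda$. Nothing else changes unless a state of $Q$ other than the last has delay above $\Lambda/2$. In that case let $(a,t)$ be the first such state, and divide $Q$ there into $Q^-$ and $Q^+$.

*Case 1: all delays on $P_a$ are at most $\Lambda/2$.* Replace $Q$ by $P_a$ followed by $Q^+$, the latter shifted earlier by $t-\gamma(a)>\Lambda/2$.

*Case 2: $P_a$ has a state $(z,s)$ of delay above $\Lambda/2$.* Concatenate $P_z$, the part of $P_a$ after $(z,s)$, and $Q^+$, shifting the last two so that they fit. Add this path to $\Phi$. The shift of $Q^+$ is $(s-\gamma(z))+(t-\gamma(a))>\Lambda$, so all its states but the last now have negative delay. Extend $Z$ backwards along $Q^+$ to $a$, and replace $Q$ by $Q^-$.

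In both cases the two properties hold with $\Lambda/2$. Shifted times stay in $[0:R]$, because they only decrease and the concatenated path starts at a genuine state.

After $\lfloor\log_2R\rfloor+1$ rounds we have $\Lambda<1$. Delays are integers, so no state of $Q$ but the last has positive delay. Add $Q$ to $\Phi$ and extend $Z$ backwards along $Q$.

Throughout, $Q$ and $\Phi$ consist of shifted subpaths of the paths $P_z$. These are primary and cost at most $b$, and their total number grows by at most three per round. The walk $Z$ consists of projections of some of them. $\square$

### 3.3 Balanced separators

The walks of Lemma 3 may cross one another, so they do not define a Voronoi diagram. We first turn them into a forest, and then use the dual graph as Marx and Pilipczuk (2022) do.

We need two standard facts. A planar graph on $k$ nodes has treewidth $O(\sqrt k)$, a consequence of Lipton and Tarjan (1979). A graph of treewidth $r$ with node masses has at most $r+1$ nodes whose removal leaves no component with more than half the mass.

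**Lemma 4.** *Let $A$ be a set of $k\ge1$ nodes, and for each node $v$ let $Z_v$ be a walk in $G^+$ from $v$ to $A$. For any node masses $\mu$ there are a set $U$ of $O(\sqrt k\log n)$ nodes and a balanced even set $\Gamma$, each of whose edges lies on some $Z_u$ with $u\in U$ or has both ends in $U$.*

**Proof.** We may assume that the walks are simple paths. We claim that for every $U_0\subseteq V$ there is a forest with root set $A$ that contains $U_0$, and in which the edges of each root path are covered by at most $2\lceil\log_2(|U_0|+1)\rceil$ of the given paths. We use induction on $|U_0|$, the empty set being trivial.

Process the nodes $u\in U_0$ one at a time. Follow $Z_u$ up to its first node that is in $A$ or already owned, and let $u$ own the nodes before it. If this prefix ends in $A$, then $u$ has depth one. Otherwise $u$ is a child of the owner of its last node, and its depth is one larger. Let $U_1$ be the smaller of the sets of nodes of odd and of even depth.

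For each $u\in U_1$ that owns a node, its owned nodes and the prefixes of its children form a tree, which we root at $u$. If $U_1$ is the even class, the prefixes of depth one form further trees rooted in $A$. All these trees are disjoint, and together with $A$ they contain $U_0\setminus U_1$. Each of their root paths is covered by two given paths. Take the forest for $U_1$, and attach each missing node of these trees to its parent in its tree. Since $|U_1|\le|U_0|/2$, this proves the claim.

Apply the claim to $U_0=V$. We may assume $\mu(V)=1$, since for zero mass we can take $U$ and $\Gamma$ empty. Move the mass of each node to its face. If a face receives more than $1/4$, take its boundary as $\Gamma$ and its three nodes as $U$.

Otherwise consider the dual of $G^+$ without the edges dual to the forest. It is connected, has degrees at most three, and has $2n-4$ vertices and $2n-6+k$ edges. Deleting leaves and suppressing vertices of degree two leaves at most $2k$ vertices, so its treewidth is $O(\sqrt k)$. Remove $O(\sqrt k)$ faces so that each component has mass at most $1/2$. Some union of components and removed faces has mass in $[1/4,3/4]$. Its boundary $\Gamma$ is even and balanced, and has $O(\sqrt k)$ edges outside the forest.

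Let $e$ be a forest edge of $\Gamma$. An even number of edges of $\Gamma$ leave the subtree below $e$, and only $e$ among them is a forest edge. Hence $e$ lies on the root path of an end of a non-forest edge of $\Gamma$. Let $U$ consist of these ends and the starting nodes of the paths covering their root paths. $\square$

We now combine Lemmas 3 and 4 with sampling, following Adamaszek et al. (2019) and Pilipczuk et al. (2020). A subtree of a labelled forest is *cut* by a pair $(Z,\Phi)$ if it has a node $v$ on the walk $Z$ that $\Phi$ does not serve by time $x_v$.

**Lemma 5.** *Let $F$ be a labelled forest and $b\ge0$. Let $\mathcal C$ be a family of subtrees of $F$, each with $\kappa\le b$, carrying masses $\nu$ of total at most $2$. Let $\mathcal R$ be a family of at most $m$ disjoint downward paths of $F$, and let $\mu$ be node masses. There are a set $U$ of $O(L\sqrt m)$ nodes, pairs $(Z_u,\Phi_u)$ for $u\in U$, and an even set $\Gamma$ balanced for $\mu$, such that:*

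1. *$Z_u$ is a walk from $u$ made of a connector and $O(L)$ projections of primary paths. Only its last node can lie on a path of $\mathcal R$.*
2. *$\Phi_u$ is a feeder with $O(L)$ paths from the states of the tops of members of $\mathcal C$.*
3. *The members of $\mathcal C$ cut by some pair $(Z_u,\Phi_u)$ have $\nu$-mass $O(L^3/\sqrt m)$.*
4. *Each edge of $\Gamma$ lies on some $Z_u$, lies on a path of $\mathcal R$ on which some $Z_u$ ends, or has both ends in $U$.*

**Proof.** Consider all pairs $(Z,\Phi)$ in which $Z$ is made of a connector and $O(L)$ projections of primary paths, and $\Phi$ is a sequence of $O(L)$ primary paths, with the constants of Lemma 3. There are $2^{O(L^2)}$ such pairs.

Draw $m$ members of $\mathcal C$ independently with probabilities proportional to $\nu$, or none if the total mass is zero. If a pair cuts mass $\lambda>0$, it cuts no drawn member with probability at most $e^{-\lambda m/2}$. By the union bound we can fix a sample such that every pair that cuts no sampled member cuts mass $O(L^2/m)$.

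Let $S_0$ consist of the states of the tops of the sampled members. Then $\gamma(z)\le x_z$ for every node $z$ of a sampled member. Fix a node $z_0$. From each node $v$, follow the connector towards $z_0$ up to the first node with finite $\gamma$, and continue with the walk and feeder of Lemma 3. If there is no such node, stop at $z_0$ with an empty feeder. The resulting pair cuts no sampled member, so it cuts mass $O(L^2/m)$.

Let $Z_v$ be this walk, stopped at its first node on a path of $\mathcal R$ if it has one. For the purpose of Lemma 4, continue each stopped walk along that path to its top. All walks then end in a set of at most $2m+1$ nodes. Lemma 4 gives $U$ and $\Gamma$, and item 3 follows by summing over $U$. $\square$

## 4 Splitting a solution within the budget

A split is *admissible* if it has the following form.

- The set $J$ is a union of at most $K$ basic paths.
- A set $Z$ consists of the nodes of at most $K$ connectors and projections of basic paths.
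- With the components of $G-Z$ listed in order of their smallest nodes, $V_1$ is a union of consecutive components, and $V_2=V\setminus V_1$.

There are $2^{O(KmL)}$ admissible splits, and each creates at most $K$ new required states.

Let $h=O(L^2\sqrt m)$ be the bound that Lemma 5 gives on the total number of paths in all feeders. Put

$$\alpha=h/K,\qquad\rho=2\alpha d,\qquad M=\lceil h+2\rho m\rceil,\qquad\eta=\varepsilon/(2d).$$

Since $m=O(LK)$, we have $\alpha d=O(L^{3.5}/\sqrt K)$ and $M=O(L^{4.5}\sqrt K)$. For large $C$ we have $\alpha d\le1$, and hence

$$(1+\alpha)^d\le1+\rho.\tag{1}$$

The recursion has two phases. The second buys its separators and, by (1), needs a reserve of $\rho$ times the cost of the forest. The first creates this reserve without raising the total. In the next theorem, $D$ is the set of nodes for which no reserve exists yet.

**Theorem 1.** *Let $I=(X,S,T)$ be a subproblem with $|T|\le2dK$, let $F$ be a labelled forest for $I$, and let $D\subseteq F$. For each of the conditions (A) and (B) below, there are an admissible split and labelled forests $F_1,F_2$ for its subproblems that satisfy that condition and*

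$$q(J)+q(F_1)+q(F_2)\le q(F),\qquad\omega(F_1)+\omega(F_2)\ge(1-\eta)\,\omega(F).\tag{2}$$

**(A)** *There are sets $D_i\subseteq F_i$ with $|D_i|\le\frac34|D|$ and*

$$c(J)+\sum_{i=1}^2\big(\kappa(F_i)+\rho\,\kappa(F_i\setminus D_i)\big)\le\kappa(F)+\rho\,\kappa(F\setminus D).$$

**(B)** *Each $F_i$ has at most $\frac34$ as many active nodes as $F$, and*

$$c(J)+\kappa(F_1)+\kappa(F_2)\le(1+\alpha)\,\kappa(F).$$

*On $F_i$, the functions $\kappa$ and $\omega$ are those of $F_i$ and $I_i$.*

**Proof.** Write $W=\omega(F)$. The constructions for (A) and (B) differ only in Step 2 and in the choice of $\mu$.

**Step 1: blocks.** There are at most $2K$ nodes whose removal from $F$ leaves components with $\omega\le W/K$ and $\kappa\le\kappa(F)/K$. Indeed, for each of the two functions, repeatedly select a lowest node whose remaining subtree exceeds the bound, and discard that subtree. Add the nodes of the required states and close the set under lowest common ancestors. The resulting set $Y$ has at most $2(2K+|T|)$ nodes.

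The *segment* of $y\in Y$ is the maximal upward path from $y$ that contains no other node of $Y$. Segments are disjoint because $Y$ is closed under lowest common ancestors. The components of $F$ left after removing all segments are called *bushes*. A bush contains all descendants of its nodes.

The segment of $y$, together with the bushes hanging from its nodes other than $y$, forms a *block* with *exit* $y$. This block without $y$ lies in one component of $F-Y$. The remaining bushes each have $\omega\le W/K$. Group them greedily into at most $K+1$ blocks without an exit, each with $\omega\le2W/K$.

We have partitioned $F$ into at most $5K+1+4dK\le m$ blocks with these properties:

- the nodes of a block other than its exit have $\omega\le2W/K$;
- the parent of a node is in the same block or is the exit of another block;
- the node of every required state is an exit.

**Step 2: savings.** Let $\mathcal A$ be a set of at most two blocks. A *repair* of $\mathcal A$ is an arc set that makes the states of the exits of $\mathcal A$ reachable from $S$ and the states of all other exits. It may use no more opening arcs than there are among the arcs $a_v$ of the nodes of $\mathcal A$. Its *saving* is the total $\kappa$ of $\mathcal A$ minus its cost.

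The arcs $a_v$ of $\mathcal A$ themselves form a repair, so the largest saving is non-negative. A minimal repair reaches at most two prescribed states, and thus consists of at most three arc-disjoint paths. Replacing each by the fixed cheapest path between its ends increases neither the cost nor the number of opening arcs. So a best repair can be formed from three primary paths.

For (A), repeat the following $M$ times. Among the blocks not yet selected, select a possibly empty set of at most two with the largest saving, and fix such a repair for it. Call the selected blocks *repaired* and the others *intact*. The successive savings do not increase. Let $b$ be the last one. The total saving is at least $Mb$, and

$$\text{no repair of at most two intact blocks saves more than }b.\tag{3}$$

In particular, the bushes of an intact block have total cost at most $b$, because omitting them is a repair.

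For (B), repair nothing, call every block intact, and put $b=\kappa(F)/K$.

**Step 3: rigidity.** Walk down the segment of an intact block, adding up $\kappa$. Its *rigid part* runs from the first node at which the sum exceeds $b$ to the exit. Its *soft part* consists of the nodes above the rigid part. Either part may be empty. The *soft pieces* are the non-empty soft parts and the bushes of intact blocks. Each has $\kappa\le b$. In case (B), a rigid part can contain only the exit.

Let $\pi$ be a non-empty rigid part, with top $a$ and exit $y$, in the block $\beta$. A *detour* of $\pi$ is any path from $\hat a$ to $\hat y$ of cost at most $\kappa(\pi\setminus\{a\})$.

*Claim 1. If a detour of $\pi$ contains a state $(v,t)$ with $v$ in an intact block $\beta'\ne\beta$, then $t<x_v$ and $v$ is not on a rigid part.*

In case (B) a detour is the single state $\hat y$, so there is nothing to prove. Consider case (A).

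Suppose first that $x_v\le t$. Take the arcs entering the nodes of $\beta'$, together with the part of the detour after $(v,t)$. The ancestors of $v$ in $\beta'$ lead up to a given node, an opening arc or the exit of another block. That exit is not $y$, since its time is less than $x_v\le t\le x_y$. So $\hat v$ is reached, then $\hat y$, and then the exit of $\beta'$ if it has one. This is a repair of $\{\beta,\beta'\}$. It saves at least the cost of the segment of $\beta$ from its top to $a$ inclusive. That cost exceeds $b$, contrary to (3).

Hence $t<x_v$. Suppose now that $v$ is on the rigid part $\pi'$ of $\beta'$, with exit $y'$. Take the arcs entering the nodes of the segment of $\beta$ down to $a$, the whole detour, and the arcs of $\pi'$ after $v$. The segment of $\beta$ does not hang from $y'$, since $x_a\le t<x_v\le x_{y'}$. So $\hat a$ is reached, and hence so are $\hat y$, $\hat v$ and $\hat y'$. This repair saves at least the cost of the segment of $\beta'$ from its top to $v$ inclusive, which again exceeds $b$. The claim follows.

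**Step 4: the arcs to be bought.** Apply Lemma 5, taking the soft pieces as $\mathcal C$ and the non-empty rigid parts as $\mathcal R$. Give each soft part the $\nu$-mass $1/m$. Give each bush its value of $\omega/W$, or zero if $W=0$. For (A), let $\mu$ count the nodes of $D$ on rigid parts. For (B), let $\mu$ count the active nodes.

An *anchor* is the top of a soft piece whose state starts a path of some feeder $\Phi_u$. There are at most $h$ anchors.

An intact block with an exit is *rebuilt* if some $Z_u$ ends on its rigid part, or if its soft part is cut by some pair $(Z_u,\Phi_u)$. By Lemma 5, $O(L^3\sqrt m)$ blocks are rebuilt. The *waypoints* on the segment of a rebuilt block are:

- its top, its exit and the top of its rigid part;
- the ends of walks $Z_u$ on its rigid part;
- the parents of anchors that lie on it.

Between consecutive waypoints, choose a basic *replacement path*. It has the same end states as the subpath of $F$, no larger cost, and the same value of $\chi_a$ for the top $a$ of every rigid part. Such a basic path exists because there are at most $m$ rigid parts. The replacement paths along one rigid part form a detour of it.

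Let $J$ consist of the selected repairs, the feeders, the replacement paths, and the arcs $a_z$ of all active nodes $z$ that are anchors or tops of segments of rebuilt blocks. Let $Z$ consist of the nodes of the walks $Z_u$ and of the detours just constructed. Both are described by $O(M+L^3\sqrt m)=O(L^{4.5}\sqrt K)$ paths, which is at most $K$ for large $C$.

**Step 5: what remains of $F$.** Let $S'$ and $T'$ be defined by $J$ as in Section 2.2. Call $v\in F$ *supplied* if $\hat v\in S'$. Given nodes, anchors, waypoints and the exits of repaired blocks are supplied. Every state on a feeder or a replacement path is in $S'$.

Call a node *dropped* if it is a non-exit node of a repaired or rebuilt block, or lies in a bush of $\mathcal C$ that is cut. Let $F^\circ$ be the set of nodes that are neither dropped nor supplied. They are active, and lie in intact blocks that are not rebuilt.

*Claim 2.*

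- *(a) The parent of a node of $F^\circ$ is supplied or in $F^\circ$.*
- *(b) $F^\circ$ is disjoint from $Z$.*
- *(c) For each $(v,t)\in T'$, the node $v$ is supplied or in $F^\circ$, and $x_v\le t$.*

For (a), a dropped node is not an exit, so its children are in its block, and in its bush if it lies in one. Each child is therefore dropped, or is the supplied exit of a repaired or rebuilt block.

For (b), let $v\in F^\circ$ lie on some $Z_u$. It is not on a rigid part, since otherwise $Z_u$ would end at $v$ and its block would be rebuilt. So $v$ is in a soft piece, and this piece is not cut. Then $\Phi_u$ serves $v$ by time $x_v$, so $v$ is supplied, a contradiction. If $v$ lies on one of the detours, Claim 1 shows that the detour arrives before $x_v$. Again $v$ would be supplied.

For (c), exits are never dropped, which settles the states of $T$. A new required state is the state of an exit or of the parent of an anchor. Such a parent is an exit or lies on the segment of an intact block. In the latter case it is a waypoint if the block is rebuilt, and is not dropped otherwise.

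**Step 6: balance.** The balanced set $\Gamma$ uses edges of rigid parts, whereas $Z$ contains their detours instead. The parity conditions make up for this difference.

*Claim 3. In each component of $G-Z$, the nodes of $F^\circ$ have mass at most $\frac34\mu(V)$.*

A *stretch* is a subpath of the rigid part of a rebuilt block between consecutive waypoints. An inner node of a stretch lies on no $Z_u$, and in particular is not in $U$. By item 4 of Lemma 5, the only possible edges of $\Gamma$ at that node are its two edges in the stretch. Since $\Gamma$ is even, it contains all or none of the edges of each stretch.

For every stretch contained in $\Gamma$, add to $\Gamma$, modulo 2, the stretch and the projection of its replacement path. The result $\Gamma'$ is even and has all its nodes in $Z$. Moreover, $\chi_a(\Gamma')=\chi_a(\Gamma)$ for the top $a$ of every rigid part.

In case (B) there are no stretches, so $\Gamma'=\Gamma$. The claim follows from (P) and the balance of $\Gamma$.

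In case (A), the mass on $F^\circ$ is carried by rigid parts of blocks that are not rebuilt. Such a part avoids the walks $Z_u$ and avoids $\Gamma$. By Claim 1 it also avoids the detours, so it lies in one component of $G-Z$. If $a$ is its top, then (P) gives

$$\chi_v(\Gamma)=\chi_a(\Gamma)=\chi_a(\Gamma')$$

for each of its nodes $v$. By (P) applied to $\Gamma'$, the last value is the same for all such parts in one component. The balance of $\Gamma$ proves the claim.

We now choose $V_1$, counting mass on $F^\circ$ only. If a component has mass at least $\frac14\mu(V)$, let it be $V_1$. Otherwise take the shortest initial sequence of components that reaches this mass, or all components if none does. In every case the split is admissible and

$$\mu(F^\circ\cap V_i)\le\tfrac34\mu(V),\qquad i=1,2.\tag{4}$$

Let $F_i$ consist of all supplied nodes, declared given, and the nodes of $F^\circ\cap V_i$ with their old arcs. All times $x_v$ are unchanged. By Claim 2(b), a parent and child that are both in $F^\circ$ lie in the same component of $G-Z$. Together with Claim 2(a) and (c), this shows that $F_i$ is a labelled forest for $I_i$.

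**Step 7: accounting.** Only the profit of dropped nodes can be lost. It is at most

$$\big(2M+O(L^3\sqrt m)\big)\frac{2W}{K}+O\Big(\frac{L^3}{\sqrt m}\Big)W=O\Big(\frac{L^{4.5}}{\sqrt K}\Big)W,$$

which is at most $\eta W$ for large $C$.

Charge each repair to the nodes of its blocks. Charge the replacement paths of a segment to its nodes other than the top, and each separately added arc $a_z$ to $z$. Anchors are tops of segments or bushes of intact blocks, so these sets of nodes are disjoint. None of them meets $F^\circ$. The feeders contain no opening arc and cost at most $hb$. This proves (2), and gives

$$c(J)+\kappa(F_1)+\kappa(F_2)\le\kappa(F)-(\text{total saving})+hb.\tag{5}$$

In case (B), $hb=\alpha\kappa(F)$, so (4) and (5) give the result.

In case (A), let $D_i$ consist of the nodes of $D\cap F^\circ\cap V_i$ on rigid parts. By (4), $|D_i|\le\frac34|D|$. A node of $F^\circ$ outside $D_1\cup D_2$ is outside $D$ or in a soft piece. The soft pieces of one block cost at most $2b$ in total, so

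$$\kappa(F_1\setminus D_1)+\kappa(F_2\setminus D_2)\le\kappa(F\setminus D)+2mb.$$

Multiply this by $\rho$ and add it to (5). The total saving is at least $Mb\ge hb+2\rho mb$, and (A) follows. $\square$

## 5 The approximation scheme

The algorithm does not know the forest, its blocks or its savings. It tries all admissible splits. We first assume that all profits are integers of size at most $n/\varepsilon$.

> **Algorithm 1:** $\textsc{Solve}(I,j)$
>
> **Input:** a subproblem $I$ and a depth $j\ge0$.
>
> **Output:** a list $\mathcal L$ of plans feasible for $I$.
>
> 1. Start with an empty list $\mathcal L$, and add the empty plan if it is feasible for $I$.
> 2. If $j\ge1$, then for each admissible split $(J,V_1,V_2)$:
>    - compute $\mathcal L_i=\textsc{Solve}(I_i,j-1)$ for $i=1,2$;
>    - add $J\cup H_1\cup H_2$ to $\mathcal L$ for all $H_1\in\mathcal L_1$ and $H_2\in\mathcal L_2$.
> 3. Among plans with the same value and the same number of opening arcs, keep only a cheapest one.
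> 4. Return $\mathcal L$.

**Theorem 2.** *For the layered problem on a planar graph and any $\varepsilon\in(0,1)$, a plan with $c(H)\le B$, $q(H)\le p$ and at least $1-\varepsilon$ times the optimal value can be found deterministically in time $2^{O(\log^{25}(nR)/\varepsilon^4)}$ times a polynomial in the input size.*

**Proof.** Run $\textsc{Solve}(I_0,2d)$ and select the most valuable plan that respects $B$ and $p$. By Lemma 2, every list consists of feasible plans. A call with depth $j$ has at most $(2d-j)K$ required states, so Theorem 1 applies to all calls. Let $F$ be a labelled forest for the subproblem of a call. We prove two statements by induction on $j\in[0:d]$.

*(i) If the call has depth $j$ and $F$ has fewer than $(4/3)^j$ active nodes, its list contains a plan $H$ with $q(H)\le q(F)$, value at least $(1-\eta)^j\omega(F)$, and $c(H)\le(1+\alpha)^j\kappa(F)$.*

For $j=0$ all nodes are given, and the empty plan suffices. For $j\ge1$, take the split of Theorem 1(B), apply the induction hypothesis to $F_1$ and $F_2$, and combine the two plans by Lemma 2. Step 3 of the algorithm keeps a plan that is at least as good.

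*(ii) If the call has depth $d+j$ and $D\subseteq F$ satisfies $|D|<(4/3)^j$, its list contains a plan $H$ with $q(H)\le q(F)$, value at least $(1-\eta)^{d+j}\omega(F)$, and $c(H)\le\kappa(F)+\rho\,\kappa(F\setminus D)$.*

For $j=0$ the set $D$ is empty, and the statement follows from (i), from $n<(4/3)^d$ and from (1). For $j\ge1$, argue as in (i) with Theorem 1(A).

Now let $F$ be the labelled forest of an optimal plan, and apply (ii) with $D=F$ and $j=d$. The plan obtained costs at most $\kappa(F)\le B$ and has at most $p$ opening arcs. Its value is at least $(1-\eta)^{2d}\omega(F)\ge(1-\varepsilon)\omega(F)$.

For general profits we may assume that the optimum is positive. Try each of the at most $n(R+1)$ possibilities for the largest profit $w^*$ earned by one node in an optimal plan. Replace $w_v(t)$ by

$$\big\lfloor n\min\{w_v(t),w^*\}/(\varepsilon w^*)\big\rfloor.$$

For the correct choice, rounding loses at most $\varepsilon w^*$ in the original units, which is at most $\varepsilon$ times the optimum. The best plan over all choices thus has ratio at least $1-2\varepsilon$, and we halve $\varepsilon$. Costs are never rounded.

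Each list has $O(n^3/\varepsilon)$ plans. Each call examines $2^{O(KmL)}$ splits, and the recursion has depth $2d=O(L)$. Up to a polynomial factor, the running time is

$$2^{O(KmL^2)}=2^{O(K^2L^3)}=2^{O(L^{25}/\varepsilon^4)}.\qquad\square$$

Lemma 1 and Theorem 2 give the main result.

**Theorem 3.** *Consider the Up-MCLP on a planar network under Assumption A, and let $\varepsilon\in(0,1)$. One can find $p$ facilities and reductions of cost at most $B$ that cover, within radius $R$, at least $1-\varepsilon$ times the optimal demand. The algorithm is deterministic, and its running time is $2^{O(\log^{25}(nR)/\varepsilon^4)}$ times a polynomial in the input size.*

## 6 Related problems and limits

Theorem 2 places no condition on how the price of an edge depends on its new integer length. It therefore also covers discrete upgrades and fixed charges. Opening costs paid from the budget, node-dependent radii and gradual coverage are expressed through $f_v$ and $w_v(t)$. We record two further consequences, omitting polynomial factors from the running times.

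**Corollary 1.** *Consider the Up-MCLP on a planar network with arbitrary rational data, and let $\varepsilon,\xi\in(0,1)$. In time $2^{O(\log^{25}(n/\xi)/\varepsilon^4)}$ one can find $p$ facilities and reductions of cost at most $B$ that cover, within radius $(1+\xi)R$, at least $1-\varepsilon$ times the optimal demand for radius $R$.*

**Proof.** Measure time in units of $\lambda=\xi R/n$, up to $R'=\lfloor n/\xi\rfloor+n$. For $e=vv'$, let $g_{vv'}(\tau)=c_e\max\{0,\ell_e-\tau\lambda\}$ if $\tau\lambda\ge\ell_e-u_e$, and let it be infinite otherwise. In a shortest path forest of an optimal solution, round each upgraded length up to a multiple of $\lambda$. Root paths have fewer than $n$ edges, so this gives a plan with times at most $R'$ and no larger cost. Conversely, every plan gives reductions under which the reached nodes are within distance $R'\lambda\le(1+\xi)R$ of a facility. Apply Theorem 2. $\square$

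In the *budgeted directed Steiner tree problem*, a digraph has non-negative arc costs, non-negative node prizes and a root $r$. One seeks an arborescence rooted at $r$ of cost at most $B$ and largest prize. With a limit on its depth, this contains the Steiner tree problem with revenues, budget and hop constraints of Costa et al. (2009).

**Corollary 2.** *On planar digraphs, the budgeted directed Steiner tree problem, with or without a hop limit, can be approximated within $1-\varepsilon$ in time $2^{O(\log^{25}n/\varepsilon^4)}$. Neither the budget nor the hop limit is exceeded.*

**Proof.** Allow only $r$ to be opened, at cost zero, and let $p=1$. Let $g_{vv'}(1)$ be the cost of the arc from $v$ to $v'$, and let all other prices be infinite. Let $R$ be the smaller of $n$ and the hop limit, and use the prizes as constant profits. The labelled forest of a plan is then a feasible arborescence, and every feasible arborescence gives a plan. $\square$

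Three standard reductions show what cannot be expected of Theorem 3.

First, with unit lengths, $R=1$ and no upgrades, the problem contains planar dominating set (Garey and Johnson, 1979). An exact pseudo-polynomial algorithm would therefore imply P = NP.

Second, on general networks the same special case contains maximum coverage. Any constant ratio above $1-1/e$ is then NP-hard (Feige, 1998).

Third, some restriction on $R$ is needed, as the usual reduction for constrained shortest paths shows. Let $a_1,\dots,a_k$ be a PARTITION instance with sum $2A$, and put $p=1$, $B=A$, $R=2k+A$ and $\Theta=3AR$. Join $z_{i-1}$ to $z_i$ by two routes:

- a non-upgradable edge of length $2+a_i$;
- a non-upgradable edge of length $1$, followed by an edge of length $\Theta+1$ with bound $\Theta$ and unit cost $a_i/\Theta$.

Attach a node $z$ to $z_0$ by a non-upgradable edge of length $R$. Give $z$ and $z_k$ weight one and all other nodes weight zero. To cover both, the facility must be at $z_0$. Let $P$ be the set of indices at which the second route is used. The radius forces $\sum_{i\notin P}a_i\le A$, and the cost exceeds $\sum_{i\in P}a_i-1$. Hence $P$ is a partition. Conversely, a partition lets us cover both nodes. Any ratio above $1/2$ is therefore NP-hard on planar networks when the lengths are written in binary.

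## 7 Concluding remarks

On planar networks with integer lengths, integer reduction bounds and a polynomially bounded integer radius, the Up-MCLP can be approximated arbitrarily well in quasi-polynomial time without relaxing any constraint. The reason is that each part of a solution is either cheap compared with what can be saved, or rigid enough to be exchanged at no cost.

The running time has not been optimised, and the result is a statement about complexity rather than a practical method. We leave open whether a polynomial time scheme exists under the same assumptions. We also leave open the extension to networks excluding a fixed minor, for which both Lemma 4 and the parity argument of Claim 3 would have to be replaced.
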